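\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\Cb}{\overline{C}}
\newcommand{\RN}{R_{\mathrm{NNC}}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Exponential Loss of Noisy Network Coding in Gaussian
Relay Chains with Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy network coding with Gaussian inputs and Gaussian quantization is
known to have an unbounded gap to capacity on a four-node relay chain
with correlated noises. This paper finds the worst-case loss when all
input and quantization distributions are allowed. On real scalar
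Gaussian chains with $n\ge3$ hops and nonsingular noise covariance,
noisy network coding always achieves a fraction $2^{-(n-2)}$ of the
cut-set bound, less 11 bits. On an explicit family of chains, whose
capacity tends to the cut-set bound, it achieves exactly that fraction
in the limit, and no relay can decode at a nonvanishing rate. If the
signs of the correlations in this family are known only to the
destination, then the same exponential loss is suffered by every
coding scheme, and noisy network coding is asymptotically optimal.
\end{abstract}

\section{Introduction}

When the receiver noises of a Gaussian relay network are independent,
its capacity can be approached by relays that know very little.
Quantize-map-and-forward, due to Avestimehr, Diggavi, and Tse
\cite{ADT}, and noisy network coding, due to Lim, Kim, El Gamal, and
Chung \cite{NNC}, come within a gap of the cut-set bound that depends
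only on the number of nodes. The guarantee extends to compound
networks, in which the relays do not know the gains \cite{ADT}. On a
chain, Kolte, \"Ozg\"ur, and El Gamal \cite{KOE} reduced the gap of
noisy network coding to a logarithm of the number of hops.

Zhou and Yu examined what happens when the noises are correlated. A
constant gap survives on the three-node relay channel \cite{ZY3}. On a
four-node chain, however, Gaussian inputs with Gaussian quantization
leave an unbounded gap, which in their example is removed by letting
the second relay decode \cite{ZY}. It is natural to ask whether better
distributions would remove it too, how large the loss can become, and
whether a decoding relay is a remedy in general.

This paper answers these questions for chains with $n\ge3$ hops and
nonsingular noise covariance. Let $\Cb$ be the cut-set bound, $C$ the
capacity, and $\RN$ the noisy-network-coding rate optimized over all
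distributions. Let $C^\pm$ be the capacity when the relay noises are
multiplied by i.i.d.\ signs that only the destination knows, which
leaves $\Cb$ unchanged. We show that every chain satisfies
\begin{equation}\label{eq:main1}
\min\{\RN,C^\pm\}\ge 2^{-(n-2)}\,\Cb-11,
\end{equation}
and that for every $c>0$ there is a family of chains along which
\begin{equation}\label{eq:main2}
\Cb,\ C\to c,\qquad \RN,\ C^\pm\to 2^{-(n-2)}c.
\end{equation}
Along this family, any scheme in which a relay decodes the message has
vanishing rate. Thus, in the worst case, each additional hop halves the
rate of noisy network coding, and no code avoids this loss without
knowing the signs of the correlations. We also show that
$\RN\ge2^{-n}\Cb-\log n-11$ in every scalar Gaussian unicast network
with $n+1$ nodes and nonsingular noise covariance. Up to additive
constants, the chain is therefore the worst topology to within a factor
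of four.

The closest work besides \cite{ZY} is that of Sanderovich, Peleg, and
Shamai \cite{SPS}. For two parallel relays with a common interferer,
they showed that information about the interference may have to be
forwarded along with the message, and that the cut-set bound can be
loose. Here we show how a cost of this kind compounds along a chain.
Our achievability proofs use known tools: forwarding a modulo sum in
place of its summands \cite{KM}, removing interference at the
destination after a modulo operation at a relay \cite{SPS,SD}, scalar
modulo quantization as developed by Guo, Draper, and Yu \cite{GDY}, and
fine quantization on a small fraction of the time \cite{BLM}. The main
new ingredients are the two doubling inequalities, (\ref{eq:double1})
and (\ref{eq:double2}) below.

\section{Channel Model}

An $n$-hop chain has a source $0$, full-duplex relays $1,\dots,n-1$,
and a destination $n$. Node $k$ receives
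\[
Y_k=g_kX_{k-1}+Z_k,\qquad 1\le k\le n,
\]
where the gains $g_k$ are real and nonzero. The vector
$(Z_1,\dots,Z_n)$ is i.i.d.\ in time and is zero-mean Gaussian with a
positive definite covariance matrix. In a code of length $m$, the source
input is a function of a uniform message $M$, each relay input is a
strictly causal function of that relay's observations, and each input
sequence has expected energy at most $m$. We take $n\ge3$; the network
of \cite{ZY} is the case $n=3$.

In the \emph{sign-blind} version of a chain, $Z_k(t)$ is replaced by
$\sigma_k(t)Z_k(t)$ for $k<n$, where the $\sigma_k(t)$ are independent
uniform signs. The signs are part of the destination's output and are
given to no other node. This is again a memoryless network, and its
capacity is $C^\pm$.

Logarithms are binary, $\psi(x)=\frac12\log(1+x)$, and $X_{<k}$,
$Z_{>k}$, and so on denote the variables with indices in the stated
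range. Put $w_1=1$ and $w_k=2^{k-2}$ for $k\ge2$, so that
\begin{equation}\label{eq:w}
w_{k+1}=w_1+\dots+w_k.
\end{equation}

The family in (\ref{eq:main2}) is defined as follows. Fix $n$ and $c>0$,
and let $a>0$ satisfy $\psi(a^2)=c$. For $0<\eta\le\frac12$, put
$\eps=\eta^2$. Let $W_0,Z_1,\dots,Z_{n-1}$ be independent
$\mathcal{N}(0,1)$ variables, and set
\begin{equation}\label{eq:ex}
\begin{gathered}
W_k=Z_k+\eps W_{k-1}\quad(1\le k<n),\qquad Z_n=W_{n-1},\\
g_1=\dots=g_{n-1}=\eta,\qquad g_n=a.
\end{gathered}
\end{equation}
Call this chain $\cG_\eta$. Each relay is dominated by its own
interferer, and the destination hears all of these interferers through
geometrically decaying gains. Note that
$1\le\Var W_k\le1/(1-\eps^2)<2$.

\section{Exponential Suboptimality of Noisy Network Coding}

We first compute the cut-set bound. Define
\[
P_k=\frac{g_k^2}{\Var(Z_k|Z_{>k})},\qquad C_k=\psi(P_k).
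\]
The cut $\{0,\dots,k-1\}$ has value at most $C_k$. With independent
Gaussian inputs, every cut whose largest node is $k-1$ has value at
least $C_k$. Hence
\[
\Cb=\min_{1\le k\le n}C_k.
\]
Signs do not affect the conditional variances, so the sign-blind chain
has the same bound.

In $\cG_\eta$, for $k<n$, the noises $Z_{>k}$ determine $W_k$, and
$Z_k=W_k-\eps W_{k-1}$. Thus $P_k\ge1/(2\eta^2)$. Also,
$C_n=\psi(a^2/\Var W_{n-1})\le c$. As $\eta\to0$, we obtain
\begin{equation}\label{eq:cuts}
C_1,\dots,C_{n-1}\to\infty,\qquad C_n\to c,\qquad \Cb\to c.
\end{equation}

Next we recall the noisy-network-coding rate. Write $X$ for the
collection of all inputs. Let $\Yh_n$ denote the destination's output,
and let $X_n$, $Y_0$, and $\Yh_0$ be constant.

\begin{theo}[{\cite[Theorem 1 and Section V]{NNC}}]\label{th:nnc}
In a memoryless network, fix a distribution
$p(q)\prod_kp(x_k|q)p(\hat y_k|y_k,x_k,q)$ that meets the power
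constraints. Every rate below
\begin{multline}\label{eq:nnc}
\min_{\cS}\big\{I(X_\cS;\Yh_{\cS^c}|X_{\cS^c},Q)\\
-I(Y_\cS;\Yh_\cS|X,\Yh_{\cS^c},Q)\big\}
\end{multline}
is achievable, where $\cS$ ranges over the sets of nodes that contain
the source but not the destination.
\end{theo}

We define $\RN$ as the supremum of (\ref{eq:nnc}) over all such
distributions. To bound it, we measure how much a hop can carry when one
downstream relay is of no help. For $1\le j<k\le n-1$, let
$\Omega_{jk}=(Z_l:j<l\le n,\ l\ne k)$, and put
\[
\beta=\max_{1\le j<k\le n-1}
\psi\!\left(\frac{g_j^2}{\Var(Z_j|\Omega_{jk})}\right).
\]

\begin{theo}\label{th:upper}
Every $n$-hop chain satisfies
\[
\RN\le\beta+\min_{1\le k\le n}\frac{C_k}{w_k}.
\]
\end{theo}

\begin{proof}
Fix a distribution, and let $R$ be the value of (\ref{eq:nnc}). We may
assume $R\ge0$, so that the subtracted terms are finite. All mutual
informations in this proof are conditioned on $Q$. Define
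\[
r_k=I(X_{<k};\Yh_{\ge k}|X_{\ge k}),\qquad
e_k=I(Y_k;\Yh_k|X,\Yh_{>k}).
\]
Given $(X_k,Y_k,Q)$, the description $\Yh_k$ is independent of all
other variables. The cut $\{0,\dots,k-1\}$ and the chain rule therefore
give
\begin{equation}\label{eq:load}
R+\sum_{i=1}^{k-1}e_i\le r_k\le C_k,\qquad 1\le k\le n.
\end{equation}

Fix $1\le j<k\le n-1$. Given $X_{\ge j}$, one can generate
$\Yh_{\ge j}$ from $(Y_j,\Omega_{jk},\Yh_k)$. Consequently,
\begin{align*}
r_j&\le I(X_{<j};Y_j,\Omega_{jk}|X_{\ge j})\\
&\qquad+I(X_{<j};\Yh_k|X_{\ge j},Y_j,\Omega_{jk})\\
&\le\beta+I(X_{<j},Y_j;\Yh_k|X_{\ge j},\Omega_{jk})\\
&=\beta+I(Z_j;\Yh_k|X,\Omega_{jk}).
\end{align*}
The second step uses the Gaussian maximum-entropy bound. The last step
uses $I(X_{<j};\Yh_k|X_{\ge j},\Omega_{jk})=0$, which holds because
$\Yh_k$ is generated from $(X_{k-1},X_k,Z_k)$ and $k-1\ge j$.

Now sum over $j<k$. The conditioning sets $\Omega_{jk}$ are nested, so
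the chain rule yields
\begin{align}
\sum_{j=1}^{k-1}(r_j-\beta)
&\le I(Z_{<k};\Yh_k|X,Z_{>k})\nonumber\\
&\le I(Y_k;\Yh_k|X,Z_{>k})\nonumber\\
&=I(Y_k;\Yh_k|X,Z_{>k},\Yh_{>k})\nonumber\\
&\le I(Y_k,Z_{>k};\Yh_k|X,\Yh_{>k})=e_k.\label{eq:double1}
\end{align}
In words, relay $k$ pays separately for the traffic on each hop $j<k$.

Put $s_k=R-\beta+\sum_{i<k}e_i$. By (\ref{eq:load}), we have
$r_j-\beta\ge s_j$. By (\ref{eq:double1}), it follows that
\[
s_{k+1}=s_k+e_k\ge s_1+\dots+s_k,\qquad 1\le k<n.
\]
Induction with (\ref{eq:w}) gives $s_k\ge w_k(R-\beta)$. Since
$s_k\le C_k$, the theorem follows.
\end{proof}

The proof applies unchanged to super-symbols made of $m$ channel uses,
with $C_k$ and $\beta$ multiplied by $m$. The bound per channel use is
the same.

In the example of \cite{ZY}, the noises have unit variance, $Z_3$ is
independent of $(Z_1,Z_2)$, and $C_1=C_2=C_3$. Theorem~\ref{th:upper}
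gives $\RN\le\Cb/2+\psi(g_1^2)$, whereas $C\ge\Cb-\frac12$ by \cite{ZY}.
As the correlation tends to one with $g_1$ fixed, the gap found there is
thus unbounded for every choice of distributions.

Now consider $\cG_\eta$. Apart from variables that are independent of
everything else involved, $\Omega_{jk}$ is equivalent to
$Z_k+\eps^{k-j}W_j$. This variable has variance at least one, and its
covariance with $Z_j$ is $\eps^{k-j}$. Hence
$\Var(Z_j|\Omega_{jk})\ge1-\eps^2\ge\frac12$, and
\begin{equation}\label{eq:exupper}
\RN(\cG_\eta)\le2^{-(n-2)}c+\psi(2\eta^2).
\end{equation}

Concatenation with decode-and-forward does not help here. The relay
noises of $\cG_\eta$ are independent, so for any code of length $m$ the
message and the received sequences form a Markov chain
$M\to Y_1\to\dots\to Y_{n-1}$. It follows that
\begin{equation}\label{eq:weak}
\begin{aligned}
I(M;Y_1,\dots,Y_{n-1})&\le m\psi(\eta^2),\\
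I(Y_k;Y_{k+1},\dots,Y_{n-1})&\le m\psi(\eta^2)
\end{aligned}
\end{equation}
for $1\le k\le n-2$. By Fano's inequality, no relay can decode a message
of rate above $\psi(\eta^2)$.

\section{An Asymptotically Optimal Modulo-Sum Scheme}

To attribute the loss in (\ref{eq:exupper}) to noisy network coding, we
must show that the cut-set bound of $\cG_\eta$ is nearly achievable.
Each relay holds one correction term for each hop up to its own. In the
following scheme, it adds these terms modulo one and sends only the sum.

\begin{theo}\label{th:cap}
For fixed $n$ and $c$, the capacity of $\cG_\eta$ tends to $c$ as
$\eta\to0$.
\end{theo}

\begin{proof}
For $1\le j\le k$, relay $k$ computes at the end of time $t$ the number
\[
u_{jk}(t)=
\begin{cases}
\eps^{j-k}\big(Y_k(t)/\eta-X_k(t)/\eps\big),&k\le n-2,\\
\eps^{j-k}\,Y_k(t)/\eta,&k=n-1.
\end{cases}
\]
By (\ref{eq:ex}),
$\sum_{k=j}^{n-1}\eps^{j-k}Z_k=\eps^{j-n+1}Z_n-\eps W_{j-1}$. When the
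$u_{jk}$ are summed over $k$, the inputs telescope. With
$\kappa_j=\eps^{j-n+1}/\eta\ge1$, we get
\begin{equation}\label{eq:tele}
\sum_{k=j}^{n-1}u_{jk}(t)=X_{j-1}(t)+\kappa_jZ_n(t)-\eta W_{j-1}(t).
\end{equation}

Let $q=2^{\lceil c\rceil}$. For $i=0,1,\dots$, the source sends a symbol
$d_i\in\{0,\dots,q-1\}$ as $X_0(i+1)=d_i/q$. Relay $k\le n-2$ is silent
up to time $k$ and afterwards sends
\[
X_k(i+k+1)=\sum_{j=1}^ku_{jk}(i+j)\ \bmod 1.
\]
These inputs are strictly causal and lie in $[0,1)$. The last relay
computes $F_i=\sum_{j=1}^{n-1}u_{j,n-1}(i+j)$. Sum (\ref{eq:tele}) over
$j$ at the times $t=i+j$. Modulo one, the relay inputs cancel, leaving
\[
F_i\equiv d_i/q+\theta_i-\nu_i\pmod 1,
\]
where
\[
\theta_i=\sum_{j=1}^{n-1}\kappa_jZ_n(i+j),\qquad
\nu_i=\eta\sum_{j=1}^{n-1}W_{j-1}(i+j).
\]

Divide time into many long blocks. In each block, only an initial
fraction of the symbols carries data, and this fraction is slightly
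below $C_n/\log q\le1$. The last relay sends the corresponding values
$\lfloor qF_i\rfloor\bmod q$ in the next block, using a point-to-point
code. The codeword is independent of the noise in that block, and its
rate is below $C_n$. The destination can therefore decode all these
codewords and subtract them, which reveals $Z_n$ at all times. It then
knows $\theta_i$ and forms, modulo $q$,
\[
\lfloor qF_i\rfloor-\lfloor q\theta_i\rfloor\equiv
d_i+\big(\lfloor q\theta_i-q\nu_i\rfloor-\lfloor q\theta_i\rfloor\big).
\]

The error term in parentheses depends only on the noises. It vanishes
unless $|\nu_i|>\sqrt\eta$ or $q\theta_i$ is within $q\sqrt\eta$ of an
integer. The first event has probability at most $2n\eta$, by
Chebyshev's inequality. The variable $q\theta_i$ is Gaussian with
variance at least one, so its fractional part has density at most $2$.
The second event thus has probability at most $4q\sqrt\eta$. Hence the
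symbol error probability $p_\eta$ tends to zero.

The errors are identically distributed, and they are independent along
each residue class of $i$ modulo $n$. Each class is therefore a
memoryless additive channel on $\mathbb{Z}_q$ of capacity at least
$(1-p_\eta)\log q-H_2(p_\eta)$, where $H_2$ is the binary entropy
function. Outer codes on these channels give
\[
C\ge C_n\left(1-p_\eta-\frac{H_2(p_\eta)}{\log q}\right).
\]
Together with (\ref{eq:cuts}), this proves the theorem.
\end{proof}

\section{Matching Rates by Modulo Quantization}

We now show that the factor $2^{n-2}$ is never exceeded on a chain, up
to an additive constant. The construction also applies to a general
network $Y_k=\sum_ig_{ki}X_i+Z_k$ with one source, one destination, unit
powers, and a positive definite noise covariance matrix.

\begin{theo}\label{th:lower}
\emph{(a)} Every $n$-hop chain, and its sign-blind version, satisfies
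\[
\RN\ge\min_{1\le k\le n}\frac{C_k}{w_k}-11.
\]
\emph{(b)} The chain $\cG_\eta$, and its sign-blind version, satisfies
$\liminf_{\eta\to0}\RN\ge2^{-(n-2)}c$.

\noindent\emph{(c)} Every general network with $n+1$ nodes satisfies
\[
\RN\ge2^{-n}\Cb-\log n-11.
\]
\end{theo}

The three parts share one choice of distributions. Label some of the
nodes $0,\dots,p$, with the source first and the destination last. The
other nodes are silent and have constant descriptions. On a chain, we
take $p=n$ and the natural labels.

For a node $u$ outside a set $\cT$ of receivers, let $\mathbf{g}$ be its
vector of gains to $\cT$, and let $K_\cT$ be the noise covariance on
$\cT$. Put $P(u,\cT)=\mathbf{g}^TK_\cT^{-1}\mathbf{g}$. For $u=j-1$ and
$\cT=\{j,\dots,p\}$, call this number $P_j$, and assume that it is
positive. On a chain it is the $P_j$ defined earlier. The vector
$(b_{jk})_{k\ge j}=K_\cT^{-1}\mathbf{g}/\sqrt{P_j}$ satisfies
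\begin{equation}\label{eq:filter}
\sum_{k=j}^pb_{jk}Y_k=\sqrt{P_j}\,X_{j-1}+\Lambda_j(X_{\ge j})+N_j,
\end{equation}
with $\Lambda_j$ linear and $N_j\sim\mathcal{N}(0,1)$, provided that the
network is a chain or the nodes $0,\dots,j-2$ are silent.

Let $Q\subseteq\{1,\dots,p\}$ be a random set of active hops, and put
$\lambda_j=\Pr(j\in Q)$. In a general network we require $|Q|\le1$.
Choose integers $0\le\ell_j\le\psi(P_j)$, and let $L_j=2^{\ell_j}$. If
$j\notin Q$, then $X_{j-1}=0$. If $j\in Q$, then
\[
X_{j-1}=\frac{U_j-(L_j-1)/2}{\sqrt{P_j}},
\]
where the $U_j$ are independent and uniform on $\{0,\dots,L_j-1\}$. The
power is $(L_j^2-1)/(12P_j)\le1$. For $j\le k$, obtain $V_{jk}$ by
rounding $b_{jk}Y_k$ to the nearest multiple of $2^{-(k-j)}$ and
reducing modulo $L_j$. Relay $k$ uses the description
\[
\Yh_k=(V_{jk}:j\in Q,\ j\le k).
\]
The destination can compute the $V_{jp}$ from its output $\Yh_p$.

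\begin{lemma}\label{lem:mq}
Let $\rho_l=I(X_{l-1};\Yh_{\ge l}|X_{\ge l},Q)$ and
$f_k=H(\Yh_k|X,\Yh_{>k},Q)$. Then
\begin{align}
\RN&\ge\min_{1\le l\le p}\Big\{\rho_l-\sum_{k=1}^{l-1}f_k\Big\},
\label{eq:red}\\
\rho_l&\ge\lambda_l(\ell_l-4),\label{eq:rho}\\
f_k&\le4\lambda_k+\sum_{j=1}^{k-1}\lambda_j(\ell_j+k-j).\label{eq:f}
\end{align}
The same distributions give the same bounds on a sign-blind chain.
\end{lemma}

\begin{proof}
Let $l-1$ be the largest label in a cut $\cS$. The inputs are
independent given $Q$, so the first term of (\ref{eq:nnc}) is at least
$\rho_l$. The second term is at most
\[
H(\Yh_\cS|X,\Yh_{\cS^c},Q)\le H(\Yh_{<l}|X,\Yh_{\ge l},Q)
=\sum_{k<l}f_k.
\]
This proves (\ref{eq:red}).

Suppose that $j\in Q$. By (\ref{eq:filter}), modulo $L_j$,
\begin{equation}\label{eq:modsum}
\sum_{k=j}^pV_{jk}\equiv U_j-\frac{L_j-1}{2}+\Lambda_j+N_j+\Delta_j,
\end{equation}
where the total rounding error satisfies $|\Delta_j|\le1$. Thus $U_j$ is
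congruent to $\theta-N_j-\Delta_j$ for a real number $\theta$ determined
by $(X_{\ge j},\Yh_{\ge j},Q)$. In particular, $\theta-N_j-\Delta_j$ is
an integer. Its difference from the integer nearest to $\theta$ has root
mean square at most $\frac52$. An integer random variable with this
property has entropy at most
\[
\tfrac12\log\Big(2\pi e\big(\tfrac{25}{4}+\tfrac1{12}\big)\Big)<4.
\]
So the conditional entropy of $U_j$ is at most $4$, which gives
(\ref{eq:rho}).

The variable $V_{jj}$ is also an integer. Solving (\ref{eq:modsum}) for
it shows in the same way that its entropy given $(X,\Yh_{>j},Q)$ is at
most $4$ when $j\in Q$. For $j<k$, the variable $V_{jk}$ takes
$2^{\ell_j+k-j}$ values. This gives (\ref{eq:f}).

On a sign-blind chain, put $\sigma_n=1$. Then (\ref{eq:filter}) holds
with $\sigma_kY_k$ in place of $Y_k$, with $\sigma_jX_{j-1}$ in place of
$X_{j-1}$, and with $\Lambda_j$ depending on the signs. The signs are
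part of $\Yh_n$, so the same argument applies to
$\sum_k\sigma_kV_{jk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
(a) For an integer $R_0\ge0$, put
\[
\ell_1=R_0+4,\qquad \ell_k=w_k(R_0+10)-k\quad(k\ge2).
\]
By (\ref{eq:w}), these numbers satisfy
\begin{equation}\label{eq:ell}
\ell_{k+1}-\ell_k=4+\sum_{j=1}^{k-1}(\ell_j+k-j).
\end{equation}
Let every hop be active. Then $f_k\le\ell_{k+1}-\ell_k$, and each term
in (\ref{eq:red}) is at least $\ell_l-4-(\ell_l-\ell_1)=R_0$. The
requirements $\ell_k\le C_k$ hold for
$R_0=\lfloor\min_kC_k/w_k\rfloor-10$. If this number is negative, the
claim is trivial.

(b) Fix an integer $R_0\ge c$, and keep the same $\ell_k$. By
(\ref{eq:cuts}), we have $\ell_k\le C_k$ for all $k<n$ once $\eta$ is
small. Let $Q=\{1,\dots,n-1\}$ with probability
$\lambda=C_n/\ell_n\le1$, and let $Q$ be empty otherwise. On the last
hop, always use an independent input $X_{n-1}\sim\mathcal{N}(0,1)$, so
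that $\rho_n=C_n$.

This change does not affect the proof of (\ref{eq:red}), or the proofs
of (\ref{eq:rho}) and (\ref{eq:f}) for indices below $n$. By
(\ref{eq:ell}), the terms of (\ref{eq:red}) with $l<n$ are at least
$\lambda R_0$. The term with $l=n$ is at least
$C_n-\lambda(\ell_n-\ell_1)=\lambda\ell_1$. Hence
\[
\RN\ge\lambda R_0\ge\frac{C_n}{2^{n-2}}\cdot\frac{R_0}{R_0+10}.
\]
Let $\eta\to0$ and then $R_0\to\infty$.

(c) Assume $\Cb>0$. Let $\cT$ be a set of $t$ nodes that contains the
destination but not the source, and let
$P^*=\max_{u\notin\cT}P(u,\cT)$. After the noise on $\cT$ is whitened,
the signal arriving from outside $\cT$ has total power at most $n^2P^*$,
by Minkowski's inequality. Therefore
\[
\Cb\le t\,\psi(n^2P^*)\le t\big(\psi(P^*)+\log n\big).
\]
Start with $\cT$ consisting of the destination, and repeatedly add a
node that attains $P^*$, until the source has been added. Label the
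chosen nodes $0,\dots,p$ in reverse order. Then $p\le n$, and with
$t_j=p+1-j$ we have $P_j>0$ and $\psi(P_j)\ge\Cb/t_j-\log n$. Choose
\[
\ell_j=\max\{0,\lfloor\Cb/t_j-\log n\rfloor\},\qquad
\lambda_j=2^{-p}w_jt_j.
\]
Since $\sum_jw_jt_j=2^p-1$, the hops can be activated one at a time.

By (\ref{eq:w}), $\sum_{k<l}\sum_{j<k}w_j=w_l-1$. Lemma~\ref{lem:mq} now
gives
\begin{align*}
\rho_l&\ge2^{-p}w_l\Cb-\lambda_l(\log n+5),\\
\sum_{k<l}f_k&\le2^{-p}(w_l-1)\Cb+4\sum_{k<l}\lambda_k
+\sum_{j=1}^p\lambda_j\binom{t_j-1}{2}.
\end{align*}
As $\lambda_j\le t_j2^{-t_j}$, the last sum is at most
$3\sum_{t\ge3}\binom t32^{-t}=6$. Since $\sum_k\lambda_k\le1$, it
follows from (\ref{eq:red}) that $\RN\ge2^{-p}\Cb-\log n-11$.
\end{proof}

Theorems~\ref{th:upper} and \ref{th:lower}(a) determine $\RN$ on every
chain to within $\beta+11$ bits. In the example of \cite{ZY} with $g_1$
fixed, they give $\RN=\Cb/2+O(1)$.

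\section{Optimality of Noisy Network Coding under Unknown Signs}

The modulo-sum scheme must know whether to add or to subtract each
correction term, while the quantizers of the previous section need no
such knowledge. This section shows that on $\cG_\eta$ the knowledge is
worth the whole factor $2^{n-2}$, whatever code is used.

From here on, variables denote sequences of length $m$, and products are
taken coordinatewise. Fix sign sequences
$\sigma=(\sigma_1,\dots,\sigma_{n-1})$. After renaming $\sigma_kZ_k$ as
$Z_k$, the chain $\cG_\eta$ with these signs reads
\begin{equation}\label{eq:signed}
\begin{gathered}
Y_k=\eta X_{k-1}+Z_k,\quad W_k=\sigma_kZ_k+\eps W_{k-1}\quad(k<n),\\
Y_n^\sigma=aX_{n-1}+W_{n-1}.
\end{gathered}
\end{equation}
If the source and relay maps do not depend on $\sigma$, then neither do
the inputs or $Y_1,\dots,Y_{n-1}$. All the outputs $Y_n^\sigma$ are then
defined on one probability space, and (\ref{eq:weak}) holds.

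\begin{theo}\label{th:blind}
Consider any code of any length $m$ for (\ref{eq:signed}) whose source
and relay maps do not depend on the signs. Let $\Sigma$ consist of the
$2^{n-2}$ arrays obtained from a fixed sign array by negating any subset
of the sequences $\sigma_1,\dots,\sigma_{n-2}$. Then
\begin{equation}\label{eq:blind}
\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\frac{I(M;Y_n^\sigma)}{m}
\le\frac{\psi\big((a+\eta)^2+\eta\big)}{2^{n-2}}+4\eta.
\end{equation}
\end{theo}

The proof uses the following maximum-entropy estimate, in which the
perturbation $E$ may depend arbitrarily on $A$.

\begin{lemma}\label{lem:blur}
Let $A,E\in\mathbb{R}^m$ have finite second moments, with $h(A+E)$
finite and $\E\|E\|^2\le ms$. If $G\sim\mathcal{N}(0,\eta I_m)$ is
independent of $(A,E)$, then
\[
h(A+E)\le h(A+G)+m\psi(s/\eta).
\]
\end{lemma}

\begin{proof}
The difference $h(A+E)-h(A+G)$ equals
\[
h(A+E|A+G)-h(A+G|A+E)\le h(E-G)-h(G).
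\]
Now use $\E\|E-G\|^2\le m(s+\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blind}]
We separate the output into the contributions of the successive nodes.
Put $D_{n-1}=aX_{n-1}+\sigma_{n-1}Y_{n-1}$ and, for $k=n-2,\dots,1$,
\[
B_k=\frac{D_{k+1}-\eta\sigma_{k+1}X_k}{\eps},\qquad
D_k=B_k+\sigma_kY_k.
\]
Then $D_k$ is a function of $(Y_k,\dots,Y_{n-1})$ that involves only the
signs $\sigma_{\ge k}$, and $B_k$ involves only $\sigma_{>k}$. With
$E_k=\eps W_{k-1}-\eta\sigma_kX_{k-1}$, we have $W_k=\sigma_kY_k+E_k$.
It follows that $Y_n^\sigma=D_{n-1}+E_{n-1}$ and
$D_{k+1}+E_{k+1}=\eps(D_k+E_k)$. Hence
\[
Y_n^\sigma=\eps^{n-2}(D_1+E_1).
\]

Let $\Theta=(M,W_0,Y_1,\dots,Y_{n-2})$. By strict causality,
$D_{n-1}(t)$ is $\pm Z_{n-1}(t)$ plus a function of $\Theta$ and the
past of $Z_{n-1}$. The chain rule gives
\begin{equation}\label{eq:floor}
h(D_{n-1}|\Theta)\ge\frac m2\log(2\pi e).
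\end{equation}
Given $\Theta$, each $D_k$ and each $B_k$ is a translate of a nonzero
multiple of $D_{n-1}$. Together with the power constraints, this makes
all the differential entropies below finite.

Let $G\sim\mathcal{N}(0,\eta I_m)$ be independent of everything else,
and define
\[
\delta_k=I(G;D_k+G)=h(D_k+G)-h(D_k).
\]
This quantity measures how well $D_k$ reveals a small perturbation. We
bound the rate by $\delta_1$, show that on average $\delta_k$ is at most
about half of $\delta_{k+1}$, and bound $\delta_{n-1}$ by the last hop.
Throughout, we use $\psi(x)\le3x/4$ and $\eta\le\frac12$.

\emph{The first hop.} The vector $E_1$ is a function of $(M,W_0)$, and
$\E\|E_1\|^2\le2\eta^2m$. Also, $W_0$ is independent of $(M,D_1)$.
Lemma~\ref{lem:blur} and (\ref{eq:weak}) give
\begin{align}
I(M;Y_n^\sigma)&\le h(D_1+E_1)-h(D_1|M,W_0)\nonumber\\
&\le\delta_1+m\psi(2\eta)+I(M;D_1)\nonumber\\
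&\le\delta_1+2\eta m.\label{eq:first}
\end{align}

\emph{The halving step.} Fix $k\le n-2$ and $\sigma_{>k}$. Let
$D_k^\pm=B_k\pm\sigma_kY_k$ correspond to $\sigma_k$ and to its
negative, and let $\delta_k^\pm$ be the two values of $\delta_k$. Take
independent copies $G^+,G^-$ of $G$. Because they are independent,
\[
\delta_k^++\delta_k^-\le I(G^+,G^-;D_k^++G^+,D_k^-+G^-).
\]
Replace the two observations by their half sum and by $\sigma_k$ times
their half difference. These are $B_k+G_1$ and $Y_k+G_2$, where
$G_1,G_2$ are independent $\mathcal{N}(0,\frac\eta2I_m)$ vectors. Thus
\begin{align*}
\delta_k^++\delta_k^-&\le h(B_k+G_1,Y_k+G_2)-h(B_k,Y_k)\\
&\le\big[h(Y_k+G_2)-h(Y_k)\big]\\
&\qquad+\big[h(B_k+G_1)-h(B_k|Y_k)\big].
\end{align*}

Since $Z_k$ is independent of $X_{k-1}$, we have $h(Y_k)\ge h(Z_k)$, and
the first bracket is at most $m\psi(\eta^2+\eta/2)$. In the second
bracket, scale both vectors by $\eps$, and recall that $X_k$ is a
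function of $Y_k$. The bracket becomes
\[
h(D_{k+1}+E)-h(D_{k+1})+I(Y_k;D_{k+1}),
\]
where $E=\eps G_1-\eta\sigma_{k+1}X_k$ satisfies
$\E\|E\|^2\le m(\eta^2+\eps^2\eta/2)$. By Lemma~\ref{lem:blur} and
(\ref{eq:weak}), this is at most
$\delta_{k+1}+m\psi(\eta+\eps^2/2)+m\psi(\eta^2)$. Adding the two
brackets yields
\begin{equation}\label{eq:double2}
\delta_k^++\delta_k^-\le\delta_{k+1}+2\eta m.
\end{equation}

\emph{The last hop.} The noise $Z_{n-1}(t)$ is independent of the inputs
at time $t$, so $\E\|D_{n-1}\|^2\le m(1+(a+\eta)^2)$. By
(\ref{eq:floor}) and the maximum-entropy bound,
\begin{equation}\label{eq:last}
\delta_{n-1}\le m\psi\big((a+\eta)^2+\eta\big).
\end{equation}

Let $\bar\delta_k$ be the average of $\delta_k$ over $\Sigma$. By
(\ref{eq:double2}), $\bar\delta_k\le\bar\delta_{k+1}/2+\eta m$, and so
$\bar\delta_1\le2^{-(n-2)}\delta_{n-1}+2\eta m$. Combining this with
(\ref{eq:first}) and (\ref{eq:last}) proves (\ref{eq:blind}).
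\end{proof}

The sets $\Sigma$ partition the sign arrays into classes of equal size.
In the sign-blind chain, $I(M;Y_n|\sigma)/m$ is therefore at most the
right side of (\ref{eq:blind}). By Fano's inequality, so is $C^\pm$.
Together with (\ref{eq:cuts}), (\ref{eq:exupper}), and
Theorems~\ref{th:cap} and \ref{th:lower}, this gives the result
announced in the introduction.

\begin{coro}
Let $n\ge3$. Every $n$-hop chain satisfies (\ref{eq:main1}), and for
every $c>0$ the chains $\cG_\eta$ satisfy (\ref{eq:main2}) as
$\eta\to0$. Since $c$ is arbitrary, the coefficient $2^{-(n-2)}$ in
(\ref{eq:main1}) cannot be increased, either for $\RN$ or for $C^\pm$,
even if $11$ is replaced by any constant depending on $n$.
\end{coro}

Theorem~\ref{th:blind} does not require the signs to vary in time.
Constant signs give $2^{n-2}$ ordinary Gaussian chains with the same
gains, whose noise covariance matrices differ entrywise by at most
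$2\eta^2$. Each is equivalent to $\cG_\eta$ after sign changes at the
nodes, so each has capacity tending to $c$. Yet a code that is reliable
on all of them has rate at most $2^{-(n-2)}c+o(1)$, even if the
destination is told which chain is in effect. Asymptotically, nothing is
better than sending the message $2^{n-2}$ times, once for each sign
pattern.

\section{Conclusion}

On $n$-hop Gaussian chains with correlated noises, the fraction of the
cut-set bound that noisy network coding guarantees, up to an additive
constant, is exactly $2^{-(n-2)}$. On the extremal chains the cut-set
bound is asymptotically achievable, but neither non-Gaussian
distributions nor a decoding relay recovers the loss. No code recovers
it if the signs of the correlations are hidden from the source and the
relays. For general networks with $n+1$ nodes, the fraction guaranteed
by noisy network coding lies between $2^{-n}$ and $2^{-(n-2)}$, and its
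exact value remains open.

\begin{thebibliography}{10}

\bibitem{ADT}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network
information flow: A deterministic approach,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, no.~4, 2011.

\bibitem{NNC}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network
coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011;
arXiv:1002.3188.

\bibitem{KOE}
R.~Kolte, A.~\"Ozg\"ur, and A.~El~Gamal, ``Capacity approximations for
Gaussian relay networks,'' arXiv:1407.3841, 2014.

\bibitem{ZY3}
L.~Zhou and W.~Yu, ``Capacity of the Gaussian relay channel with
correlated noises to within a constant gap,'' arXiv:1110.4999, 2011.

\bibitem{ZY}
L.~Zhou and W.~Yu, ``On noisy network coding for a Gaussian relay chain
network with correlated noises,'' arXiv:1110.5000, 2011.

\bibitem{SPS}
A.~Sanderovich, M.~Peleg, and S.~Shamai, ``Scaling laws and techniques
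in decentralized processing of interfered Gaussian channels,''
arXiv:0801.4129, 2008.

\bibitem{KM}
J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary
sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.

\bibitem{SD}
Y.~Song and N.~Devroye, ``Structured interference-mitigation in two-hop
networks,'' arXiv:1102.0964, 2011.

\bibitem{GDY}
Y.~Guo, S.~C. Draper, and W.~Yu, ``Modulo quantization coding for
primitive relay and diamond channels with correlated noises,''
arXiv:2606.22313, 2026.

\bibitem{BLM}
S.~I. Bross, A.~Lapidoth, and G.~Marti, ``Decoder-assisted
communications over additive noise channels,'' \emph{IEEE Trans.
Commun.}, vol.~68, no.~7, 2020.

\end{thebibliography}

\end{document}
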